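# A Rate Dichotomy for the Physarum Dynamic on Positive Semi-Definite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The slime mold Physarum polycephalum has inspired a continuous dynamic for semi-definite programs (SDPs) with positive definite cost. We determine its asymptotic speed. On every feasible instance and from every positive definite start, it converges to an optimum of maximal rank. Either the convergence is exponential, or the objective gap is asymptotic to $ct^{-\alpha}$ with $c>0$ and a rational $\alpha\in(1,2]$. The alternative and the value of $\alpha$ are given by an error-bound exponent of the instance and do not depend on the start. On strictly feasible instances, convergence is exponential exactly when strict complementarity holds. On strongly infeasible instances with linearly independent constraints, the dynamic ends in finite time and yields a Farkas certificate.

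## 1 Introduction

A standard model describes Physarum as an electrical network whose conductances adapt to the current. The directed version of this model solves linear programs with positive costs [3, 4]. Karrenbauer, Kamkari and Sharifi [1] extended it to the **positive SDP**

$$\mathrm{opt}=\min\{\operatorname{tr}(CX): \mathcal AX=b,\ X\succeq0\},\qquad C\succ0,\tag{1}$$

where $\mathcal AX=(\operatorname{tr}(A_jX))_{j\le m}$ and all matrices are symmetric. The dual maximizes $b^Tp$ subject to $C-\mathcal A^*p\succeq0$, where $\mathcal A^*p=\sum_jp_jA_j$.

The main claim of [1], Claim 2.1, is that the dynamic converges to an optimum if the start and the inverse of the cost are both feasible. Its proof rests on Conjecture 5.3 there, and Conjecture 7.1 proposes to remove the feasibility assumptions for large starts. Gao et al. [2] prove optimality under the additional assumption that all equilibria are positive definite. They also prove convergence from strictly feasible starts for a different conductance.

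Our main result is the rate of the original dynamic on every feasible instance, with matching upper and lower bounds whenever it is not exponential. We assume neither strict feasibility, nondegeneracy, nor dual attainment. Convergence itself is a step of the proof. The rates are asymptotic, and their constants may depend on the instance and the start.

The rate is governed by a Hölder error bound of the kind studied by Sturm [5]. The closest work on such bounds is by L. Ding [6]. It relates the growth of the Burer–Monteiro factorization $X=VV^T$ [7] near a maximal-rank optimum to strict complementarity and singularity degree. Growth bounds alone do not determine the speed of a trajectory. We show that no trajectory of this dynamic can avoid the slowest order of growth.

We also need to know that trajectories do not oscillate. For gradient flows, this question is discussed in [8] and was recently settled in [9, 10]. We do not claim that phenomenon as new. We include a proof of the version needed here, in which the constraint set moves and may have a singular closure.

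Section 2 states the results, and Section 3 diagonalizes the dynamic. Sections 4, 5 and 6 treat feasibility, convergence and the rate. Section 7 proves the absence of oscillation.

## 2 The Dynamic and the Main Result

Throughout, $C\succ0$, $X(0)\succ0$, and the $A_j$ are linearly independent. For a feasible SDP, the last condition only removes redundant constraints. The dynamic of [1, Section 3.4] is

$$\dot X=Q-X,\qquad Q=\tfrac12\big(C^{-1}(\mathcal A^*p)X+X(\mathcal A^*p)C^{-1}\big),\qquad Mp=b,\tag{2}$$

where $M_{ij}=\operatorname{tr}(C^{-1}A_iXA_j)$. The matrix $M$ is positive definite while $X\succ0$. Let $[0,T)$ be the maximal interval on which the solution exists and is positive definite.

Suppose that (1) is feasible. Let $\Pi$ be the orthogonal projector onto the common null space of all optimal solutions, and put

$$\omega(\delta)=\max\{\operatorname{tr}(\Pi F): F\text{ feasible},\ \operatorname{tr}(CF)\le\mathrm{opt}+\delta\}.$$

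This function is semialgebraic and concave, and it tends to $0$ with $\delta$. If it vanishes identically, set $\gamma=1$. Otherwise $\omega(\delta)\asymp\delta^\gamma$ as $\delta\to0$ for a unique rational $\gamma\in(0,1]$. Here $\asymp$ means equality up to bounded factors.

**Theorem 2.1.** *Let (1) be feasible, and let $X(0)\succ0$ be arbitrary. Then $T=\infty$, and the following hold.*

1. *$X(t)$ converges to an optimal solution $X_\infty$ of maximal rank.*
2. *$b^Tp(t)=\mathrm{opt}+o(1/t)$, and $p(t)/(1+\epsilon(t))$ is eventually dual feasible for some $\epsilon(t)=o(1/t)$. If (1) is strictly feasible, $p(t)$ converges to a dual optimum.*
3. *If $\gamma=1$, then $\|X(t)-X_\infty\|=O(e^{-\kappa t})$ for some $\kappa>0$.*
4. *If $\gamma<1$, then $\alpha=1/(1-\gamma)$ lies in $(1,2]$, and for some $c>0$,*
$$\operatorname{tr}(CX(t))-\mathrm{opt}\sim ct^{-\alpha},\qquad \operatorname{tr}(\Pi X(t))\asymp t^{1-\alpha},\qquad \|X(t)-X_\infty\|=O(t^{(1-\alpha)/2}).$$

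An optimal primal-dual pair is **strictly complementary** if the ranks of $X$ and $C-\mathcal A^*p$ add up to the matrix size.

**Corollary 2.2.** *If a strictly complementary pair exists, every trajectory converges exponentially. If (1) is strictly feasible and has no such pair, the objective gap of every trajectory is $\Omega(t^{-2})$.*

For infeasible instances, put $b_t=b+e^{-t}(\mathcal AX(0)-b)$ and $\mathcal K=\{\mathcal AF:F\succ0\}$. The SDP is **strongly infeasible** if $b\notin\overline{\mathcal K}$.

**Theorem 2.3.** *For every instance, $T=T^*:=\sup\{t:b_t\in\mathcal K\}$. If (1) is strongly infeasible, then $T<\infty$, and as $t\to T$ the vector $p/\|p\|$ converges to some $\bar p$ with $\mathcal A^*\bar p\preceq0$ and $b^T\bar p>0$. For all other infeasible instances, $T=\infty$ and $\operatorname{tr}(CX(t))\to\infty$.*

The setting of [1] also allows $C,X(0)\succeq0$ with $\mathrm{Null}(C)\subseteq\mathrm{Null}(X(0))$. Choose a basis matrix $U_0$ of the range of $X(0)$ with $U_0^TCU_0=I$. The dynamic then has $U_0U_0^T$ in place of $C^{-1}$, and the substitution $X=U_0\tilde XU_0^T$ turns it into (2). So Theorem 2.1 applies whenever the SDP restricted to that range is feasible. In particular, it contains Claim 2.1 and Conjecture 7.1 of [1].

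## 3 The Update Problem

### 3.1 The Transformed Dynamic

The substitution $X\mapsto C^{1/2}XC^{1/2}$ lets us assume $C=I$. It preserves $p$ and changes $\operatorname{tr}(\Pi X)$ only by bounded factors. We use the Frobenius norm and inner product.

Put $S=I-\mathcal A^*p$ and $\phi=\operatorname{tr}X$. Since $\mathcal AQ=b$, we have $\mathcal AX=b_t$. Also $\dot X=-\frac12(SX+XS)$, so

$$X=VV^T,\qquad \dot V=-\tfrac12SV,\qquad V(0)=X(0)^{1/2}.\tag{3}$$

Taking traces gives $\langle S,X\rangle=-\dot\phi$, that is, $b_t^Tp=\phi+\dot\phi$. Hence

$$\langle S,F\rangle=\operatorname{tr}F-\phi-\dot\phi\qquad\text{whenever }\mathcal AF=b_t.\tag{4}$$

### 3.2 Diagonalization of X

A **Hardy field** is a field of germs of real functions at $+\infty$ that is closed under differentiation. Fix a maximal one, $H$. We use the following standard facts; see [11, 12].

- $H$ is real closed, contains $\mathbb R(t)$, and is closed under integration and exponentiation.
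- Its germs are eventually monotone, so their ratios have limits in $[-\infty,\infty]$ and l'Hôpital's rule applies.
- By Tarski's theorem, a semialgebraic statement holds over $H$ exactly when it holds over $\mathbb R$ for all large $t$.

Let $\mathcal I$ be the set of integrable germs in $H$. These are the derivatives of the bounded germs, and they are $o(1/t)$. The following theorem is proved in Section 7.

**Theorem 3.1.** *Let $f,P_1,\dots,P_m$ be polynomials over $H$ in $N$ variables. Let $\xi$ be a rational vector field over $H$ with denominator $P_0$. Suppose that on $\mathcal M=\{P_1=\dots=P_m=0\ne P_0\}$,*

$$\partial_tP_j+\langle\nabla P_j,\xi\rangle=0\quad(1\le j\le m),\qquad \xi+\nabla f\in\operatorname{span}(\nabla P_1,\dots,\nabla P_m).$$

*Then every solution of $\dot z=\xi(t,z)$ that exists and lies in $\mathcal M$ for all large $t$ belongs to $H^N$.*

The theorem applies to (3) with $f=\frac14\|V\|^2$, $P_j=\langle A_j,VV^T\rangle-(b_t)_j$ and $P_0=\det M$. If $T<\infty$, first substitute $t=T-1/\tau$, which multiplies $f$ and $\xi$ by $\tau^{-2}$. In that case we regard $H$ as a field of germs at $T$, and $\mathcal I$ refers to integrability in $t$ near $T$. In both cases the entries of $V$, $X$ and $p$ lie in $H$.

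**Lemma 3.2.** *Write $X=\sum_i\lambda_iu_iu_i^T$ with orthonormal $u_i$ over $H$, and put $s_i=-\dot\lambda_i/\lambda_i$. Then*

$$\Big\|S-\sum_is_iu_iu_i^T\Big\|\in\mathcal I.\tag{5}$$

*Moreover, for some positive $\epsilon\in\mathcal I$,*

$$S\succeq-\epsilon I\ \text{ if $\phi$ is bounded},\qquad S\succeq-(\epsilon+\dot\phi/\phi)I\ \text{ if }\phi\to\infty.\tag{6}$$

*Proof.* The spectral theorem holds over $H$. Differentiating the decomposition of $X$ gives $u_i^TSu_i=s_i$ and, for $i\neq j$,

$$u_i^TSu_j=2\,\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\,u_i^T\dot u_j .$$

The $u_j$ are bounded, so their derivatives are integrable. This proves (5).

If a monotone germ is bounded above, the positive part of its derivative is integrable. Applying this to $\ln\lambda_i$ or to $\ln(\lambda_i/\phi)$ gives (6). □

## 4 Feasibility of X(t)

**Lemma 4.1.** *If some bounded $F_t\succeq0$ over $H$ satisfies $\mathcal AF_t=b_t$, then $X$ is bounded.*

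*Proof.* Otherwise $\phi\to\infty$, so $\dot\phi$ is positive and not integrable. Then (4) and (6) give $\phi+\dot\phi=O(1+\epsilon+\dot\phi/\phi)=o(\phi+\dot\phi)$, a contradiction. □

*Proof of Theorem 2.3.* Clearly $T\le T^*$. Suppose $T<T^*$. Interpolating between $X(0)$ and a positive definite solution of $\mathcal AF=b_T$ gives a matrix $F_t$ as in Lemma 4.1, with a positive definite limit. So $X$ is bounded, and $\langle S,F_t\rangle\in\mathcal I$ by (4).

Since $S+\epsilon I\succeq0$, this implies $\operatorname{tr}S\in\mathcal I$. But $\frac d{dt}\ln\det X=-\operatorname{tr}S$. Hence $X$ has a positive definite limit at $T$, contradicting maximality.

The cone $\mathcal K$ is open and convex, so $T^*<\infty$ exactly when $b\notin\overline{\mathcal K}$. If $T=\infty$ and $X$ is bounded, its limit is feasible. This proves the last assertion.

Now let $T<\infty$. Some $\ln\lambda_i$ is unbounded, so $\|S\|\notin\mathcal I$. Thus $\|p\|\asymp\|S\|\to\infty$, and all integrable germs are $o(\|p\|)$. If $\phi\to\infty$, the identity $b_t^Tp=\phi+\dot\phi$ also gives $\dot\phi/\phi=o(\|p\|)$.

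By (6), the limit $\bar p$ of $p/\|p\|$ therefore satisfies $\mathcal A^*\bar p\preceq0$. This matrix is nonzero, so $b_0^T\bar p<0$. On the other hand, $b_T^T\bar p=\lim(\phi+\dot\phi)/\|p\|\ge0$. Since $b_T$ lies strictly between $b_0$ and $b$, we obtain $b^T\bar p>0$. □

## 5 Convergence of the Dynamic

In this section and the next, (1) is feasible, so $T=\infty$. For a feasible $F$, put

$$F_t=(1-e^{-t})F+e^{-t}X(0).$$

Then $\mathcal AF_t=b_t$. By Lemma 4.1, $V$ and $X$ have finite limits $V_\infty$ and $X_\infty$, and $X_\infty$ is feasible.

Put $G=\phi-\mathrm{opt}$. The symbol $\mathcal E$ denotes any quantity that is $O(e^{-\kappa t})$ for some $\kappa>0$. Let $\hat X$ be the feasible point nearest to $X$. On bounded sets of positive semi-definite matrices, Łojasiewicz's inequality bounds $\|\hat X-X\|$ by a multiple of a positive power of $\|\mathcal AX-b\|$. Thus

$$\|\hat X-X\|=\mathcal E,\qquad G\ge-\mathcal E.\tag{7}$$

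*Proof of Theorem 2.1, parts 1 and 2.* Let $F$ be any optimum. By (4) and (5),

$$G+\sum_is_i\,u_i^TF_tu_i\in\mathcal I.$$

Each summand is bounded below by an integrable germ, so each is integrable. In particular $G\to0$, and $X_\infty$ is optimal.

If $\lambda_i\to0$, then $s_i\notin\mathcal I$, which forces $u_i^TF_tu_i\to0$. Hence $\mathrm{Null}(X_\infty)\subseteq\mathrm{Null}(F)$. This proves part 1.

We also have $\langle S,F_t\rangle\in\mathcal I$. Since $S+\epsilon I\succeq0$, it follows that $\mathrm{opt}-b^Tp=\langle S,F\rangle\in\mathcal I$. The same matrix inequality says that $p/(1+\epsilon)$ is dual feasible.

If $F^0\succ0$ is feasible, then $\langle S,F^0\rangle=\operatorname{tr}F^0-b^Tp$ is bounded. So $S$ and $p$ are bounded, and they converge to a dual optimum. □

## 6 Rate of Convergence

We now know that $\Pi$ projects onto $\mathrm{Null}(X_\infty)$. Put

$$x=\operatorname{tr}(\Pi X),\qquad \sigma=\|SV\|=2\|\dot V\|.$$

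Both tend to zero. If $F=(V+W)(V+W)^T$ and $\mathcal AF=b_t$, then

$$\operatorname{tr}F-\phi=\langle S,F-X\rangle=2\langle SV,W\rangle+\langle S,WW^T\rangle.\tag{8}$$

For the upper bound we apply (8) near an optimum. For the lower bound we apply it near a feasible point with a large value of $\operatorname{tr}(\Pi F)$.

### 6.1 Comparison Points

**Lemma 6.1.** *Let $F\succeq0$ range over a bounded set.*

*(i) There is a symmetric $F^\circ$ with $\Pi F^\circ=0$, $\mathcal AF^\circ=b$ and $\operatorname{tr}F^\circ=\mathrm{opt}$, such that*
$$\|F-F^\circ\|=O\big(\sqrt{\operatorname{tr}(\Pi F)}+\|\mathcal AF-b\|\big).$$

*(ii) If $F$ and $X$ are close to $X_\infty$, then $F=(V+W)(V+W)^T$ with*
$$\|W\|=O\big(\|F-X\|+\sqrt x+\sqrt{\operatorname{tr}(\Pi F)}\big).$$

*Proof.* (i) Project $F$ onto the nonempty affine space given by the first two equations. The distance is linear in the residuals, and $\|\Pi F\|^2=O(\operatorname{tr}(\Pi F))$. Both matrices $X_\infty\pm\theta(F^\circ-X_\infty)$ are feasible for small $\theta$, so $\operatorname{tr}F^\circ=\mathrm{opt}$.

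(ii) Use blocks for the range and the null space of $X_\infty$. Then $F$ has a square factor whose first block row is $(F_{11}^{1/2},0)$, and this row is Lipschitz near $X_\infty$. The second block row has norm $\sqrt{\operatorname{tr}(\Pi F)}$. The same holds for $X$. Multiply both factors by the orthogonal matrix that takes the factor of $X$ to $V$. □

**Lemma 6.2.** *We have*

$$\sigma^2\le-\dot G+\mathcal E,\qquad G\le O(\sigma\sqrt x+\epsilon x)+\mathcal E,\qquad x\le O(|G|^\gamma)+\mathcal E.\tag{9}$$

*Proof.* Since $\dot b_t=b-b_t$,

$$\sigma^2=-\langle S,\dot X\rangle=-\dot G+p^T(b-b_t)=-\dot G+\operatorname{tr}(\hat X-X)-\langle S,\hat X-X\rangle .$$

The matrix square root is Hölder continuous. By (7), we can therefore write $\hat X=(V+W)(V+W)^T$ with $\|W\|=\mathcal E$. Then $\langle S,\hat X-X\rangle\ge-2\sigma\|W\|-\epsilon\|W\|^2\ge-\mathcal E$. This gives the first inequality, even if $p$ is unbounded.

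The matrix $X^\circ$ of Lemma 6.1 tends to $X_\infty$ and satisfies $\Pi X^\circ=0$. So it is eventually positive semi-definite, and hence optimal. Apply (8) to $(X^\circ)_t$ with $\|W\|=O(\sqrt x)+\mathcal E$, and use (6). This gives the second inequality.

The third follows from (7) and the definition of $\omega$, applied to $\hat X$. □

**Lemma 6.3.** *If $\gamma<1$, then $\gamma\le1/2$.*

*Proof.* There are feasible matrices $F^j$ with $(\operatorname{tr}F^j-\mathrm{opt})/\operatorname{tr}(\Pi F^j)\to0$. Put $\Delta_j=(F^j-X_\infty)/\operatorname{tr}(\Pi F^j)$. Along a subsequence, $(\operatorname{tr}\Delta_j,\Pi\Delta_j\Pi)$ tends to $(0,Z)$, where $Z\succeq0$ has trace one. Linear images of subspaces are closed, so some $\Delta$ in the span of the $\Delta_j$ has $\operatorname{tr}\Delta=0$ and $\Pi\Delta\Pi=Z$.

Let $F^0$ be feasible of maximal rank. Its range contains those of $X_\infty$ and $\Delta$. A Schur complement gives $X_\infty+s\Delta\succeq-Ks^2F^0$ for some $K>0$ and all small $s>0$. Thus $(X_\infty+s\Delta+Ks^2F^0)/(1+Ks^2)$ is feasible. Its gap is $O(s^2)$, and its inner product with $\Pi$ is at least $s/2$. □

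### 6.2 The Upper Bound

Suppose that $G$ is not exponentially small. Then $G>0>\dot G$, and both dominate every exponentially small quantity in absolute value. So (9) gives

$$G=O\big(|\dot G|^{1/2}G^{\gamma/2}+\epsilon G^\gamma\big).\tag{10}$$

If $\gamma=1$, this says $G=O(|\dot G|)$, which forces exponential decay after all. Hence $G=\mathcal E$. By l'Hôpital's rule and (9), $\sigma=\mathcal E$. Integrating $\dot V$ proves part 3 of Theorem 2.1.

If $\gamma<1$, then (10) gives $G^{1-\gamma}=O(\epsilon)=o(1/t)$ or $G^{2-\gamma}=O(|\dot G|)$. In the second case $G^{\gamma-1}$ grows at least linearly. So in all cases, including that of exponentially small $G$,

$$G=O(t^{-\alpha}),\qquad\sigma^2=O(t^{-\alpha-1}),\qquad x\le\|V-V_\infty\|^2=O(t^{1-\alpha}).\tag{11}$$

Here the second estimate follows from the first by l'Hôpital's rule and (9), and the third by integration.

### 6.3 The Lower Bound

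Let $\gamma<1$, and suppose that $G=o(t^{-\alpha})$. Then all three estimates in (11) hold with $o$ in place of $O$.

Every vanishing eigenvalue satisfies $\lambda_i\le x$, by the min-max principle. So $t^{\alpha-1}\lambda_i$ decreases to zero, which means $s_i\ge(\alpha-1)/t$. The other $s_i$ are integrable. By (5),

$$S\succeq\frac{\alpha-1}{t}\,\Pi-o(1/t)\,I.\tag{12}$$

Fix a real $\eta>0$, and let $F^1$ attain $\omega(\eta t^{-\alpha})$. Eventually $\|(F^1)^\circ\|\le\mathrm{opt}+1$. So there is $\theta\in(0,1]$, independent of $\eta$, with $\theta(F^1)^\circ\preceq X_\infty$ for large $t$. The matrix

$$F=X_\infty+\theta\big(F^1-(F^1)^\circ\big)$$

is then feasible. Since $\alpha\gamma=\alpha-1$, it satisfies

$$\operatorname{tr}F-\mathrm{opt}\le\eta t^{-\alpha},\qquad \operatorname{tr}(\Pi F)\sim c_0\eta^\gamma t^{1-\alpha},\qquad\|F-X_\infty\|^2=O(t^{1-\alpha}),$$

where $c_0>0$ is independent of $\eta$.

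By Lemma 6.1, $F_t=(V+W)(V+W)^T$ with $\|W\|^2=O(t^{1-\alpha})$. Since $\|\Pi V\|^2=x=o(t^{1-\alpha})$, we have $\|\Pi W\|^2\sim c_0\eta^\gamma t^{1-\alpha}$. Also $\sigma\|W\|=o(t^{-\alpha})$. Substitute these estimates and (12) into (8), multiply by $t^\alpha$, and let $t\to\infty$. We obtain

$$\eta\ge(\alpha-1)c_0\eta^\gamma .$$

This is false for small $\eta$.

The bounded germ $t^\alpha G$ therefore has a nonzero limit, which is positive by (7). The second inequality in (9) now excludes $x=o(t^{1-\alpha})$. Together with (11) and Lemma 6.3, this proves part 4. □

*Proof of Corollary 2.2.* A strictly complementary slack $S^*$ dominates a positive multiple of $\Pi$, and $\operatorname{tr}F-\mathrm{opt}=\langle S^*,F\rangle$ for feasible $F$. Hence $\gamma=1$.

Conversely, assume strict feasibility and $\gamma=1$. The vanishing eigenvalues decay exponentially, so their $s_i$ have positive limits. By (5), the limiting primal-dual pair is strictly complementary. Without such a pair we must have $\gamma<1$, and part 4 applies. □

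**Example 6.4.** Let $d\ge1$. Constrain $X$ to have trace $d+1$ and to be block diagonal, with blocks

$$(v),\qquad(y_0),\qquad\begin{pmatrix}1&y_{i-1}\\y_{i-1}&y_i\end{pmatrix}\quad(1\le i\le d).$$

Minimize $\operatorname{tr}X+y_d$. The optimum has $y=0$ and $v=1$, so $\operatorname{tr}(\Pi X)=\sum_iy_i$. The constraints $y_i\ge y_{i-1}^2$ give $\gamma=2^{-d}$. Thus every trajectory has exponent $\alpha=2^d/(2^d-1)$, and neither end of the interval $(1,2]$ can be improved.

## 7 Absence of Oscillation

We now prove Theorem 3.1, with notation local to this section. We first show that for every $c\in H^N$ the difference $z-c$ is zero or has a leading term in $H^N$. If $z\notin H^N$, we then construct an extension of $H$ that the following theorem forbids.

An **H-field with constant field $\mathbb R$** is an ordered differential field whose constants are $\mathbb R$ and in which every element above $\mathbb R$ has positive derivative.

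**Theorem (Aschenbrenner, van den Dries, van der Hoeven).** *A maximal Hardy field is Liouville closed, ω-free and newtonian [12]. Consequently it has no proper differentially algebraic H-field extension with constant field $\mathbb R$ [11, Theorem 16.0.3].*

Write $h^\dagger=\dot h/h$. In ordered fields containing $\mathbb R$, the word "bounded" and the symbols $O,o,\asymp,\sim$ refer to real constants. Let $R\supseteq H$ be real closed. We use four facts.

**(T)** Call a vector $v$ tangent at $y\in\mathcal M$ if it is orthogonal to $\nabla P_1(y),\dots,\nabla P_m(y)$. Then $\langle\nabla f,v\rangle=-\langle\xi,v\rangle$. Let $y$ have coordinates in $R$. If a derivation $D$ of $R$ vanishes on $H$, then $Dy$ is tangent. If $D$ extends $d/dt$, then $\xi(y)-Dy$ is tangent.

**(S)** If a semialgebraic function takes values in a proper convex subgroup of $R$, then one element of that subgroup bounds it. Indeed, the supremum of its absolute value is at most twice one of its absolute values.

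**(B)** Suppose $\rho>0$ is not $\asymp$ to an element of $R$, and let $R\langle\rho\rangle$ be the real closure of $R(\rho)$. Each nonzero $v\in R\langle\rho\rangle$ is $\sim a_1\rho^\beta$ with $a_1\in R$ and $\beta\in\mathbb Q$. If $v\notin R$, there is $a\in R$ for which $v-a$ has $\beta\ne0$. Otherwise, factoring polynomials would show that the real closure of $R(v)$, which contains $\rho$, has no new orders of magnitude. This $a$ is a best approximation: $v-a=O(v-a_2)$ for all $a_2\in R$.

**(E)** Let $R_0\supseteq\mathbb R$ be an ordered field whose natural valuation has divisible value group. Its real closure is its henselization, so the extension of valuation rings is a limit of étale extensions. Hence, for bounded $u$ in the real closure, $du$ is a finite combination, with bounded coefficients, of differentials of bounded elements of $R_0$.

We will also change frames. For $c\in H^N$ and $0<h\in H$, put

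$$q_{c,h}(y)=\langle\dot c,y-c\rangle+\tfrac12h^\dagger|y-c|^2.$$

The curve $(z-c)/h$ again satisfies the hypotheses of Theorem 3.1, with potential $(f+q_{c,h})/h^2$ and field $(\xi-\nabla q_{c,h})/h$.

### 7.1 Control Functions

The first lemma is a form of Kurdyka's inequality [13]. Its use on spheres follows the control function method of [8].

**Lemma 7.1.** *Let $Y$ be a semialgebraic subset of the unit ball of $R^N$. Let $g$ and $\sigma\ge0$ be semialgebraic functions on $Y$, with $|(g\circ y)'|\le\sigma(y)|y'|$ along smooth semialgebraic curves in $Y$. Then there are a finite nonempty $Z\subset R$, a real $K>0$, and a continuous nondecreasing semialgebraic $\psi:R\to[0,K]$, smooth off $Z$, such that on $Y$,*

$$\psi'(g)\,\sigma\ge1\ \text{ if }g\notin Z,\qquad\operatorname{dist}(g,Z)\le K\sigma.$$

*Proof.* The coordinates of a semialgebraic curve in $Y$ are piecewise monotone, so their variation is bounded. Hence $\sigma_0(s)=\inf\{\sigma(y):g(y)=s\}$ cannot vanish on an interval: choosing $y(s)$ with $g(y(s))=s$ and small enough $\sigma$ would give unbounded variation.

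Off a finite set, choose such a curve with $\sigma(y(s))\le2\sigma_0(s)$. Put $\psi'=2\sum_i|y_i'|$ on $g(Y)$, and $\psi'=0$ elsewhere. This gives the first inequality. Choose $Z$ so that $\psi'$ is monotone on each complementary interval. Then $\psi'(s)\operatorname{dist}(s,Z)\le K$, which gives the second. □

We use the lemma in two settings.

*The ball setting.* Here $R=H$ and $Y\subseteq\{y\in\mathcal M:|y|\le1\}$. Put $\hat y=y$, $g=f$, $\hat\xi=\xi$ and $D_y=d/dt$.

*The sphere setting.* Split the positive elements of $H$ into $H_-<H_+$, both closed under positive real multiples. One part may be empty. Let $R=H\langle\rho\rangle$, where $\rho>0$ lies between the two parts.

The elements of $R$ are germs of functions of $(t,\rho)$ that are semialgebraic over $H$. A semialgebraic statement true over $R$ holds on a **range** $h_-\le\rho\le h_+$ with $h_\pm\in H_\pm$. It holds there both for $\rho\in H$ and for real $\rho>0$ at all large $t$. A bound is omitted if its part is empty.

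Put $E=\rho\,\partial_\rho$ and $D_r=\partial_t+rE$. For bounded $u$ we have $Eu=o(1)$, since otherwise $u$ would change by an unbounded amount across a range. By (B), $Eu=O(u)$ for all $u$. Let $Y\subseteq\{y\in\mathcal M:|y|=\rho\}$, and put

$$\hat y=y/\rho,\quad g=f/\rho^2,\quad r=\langle\xi,y\rangle/\rho^2,\quad\hat\xi=(\xi-ry)/\rho,\quad D_y=D_{r(y)}.$$

In both settings put $\sigma=|\hat\xi|$. By (T), Lemma 7.1 applies in the variable $\hat y$. A semialgebraic $\psi$ over $R$ defines a real function $\psi(g)$ of $(t,y)$, with $\rho=|y|$ in the sphere setting. Write $\Xi\psi$ for its derivative along the flow. This is a semialgebraic function of $y$. Where $\psi$ is smooth, the chain rule and (T) give

$$\Xi\psi(y)=D_y\big[\psi(g(y))\big]-\psi'(g)\big(\sigma^2-\langle\hat\xi,D_y\hat y\rangle\big).\tag{13}$$

**Lemma 7.2.** *Let $\mathcal N$ be a nonzero proper convex subgroup of $R$. Suppose that $D_yu\in\mathcal N+o(\sigma(y))$ for all $y\in Y$ and all bounded $u\in R$. Then there are $e\in\mathcal N$ and a bounded, continuous, semialgebraic $\Psi$ with $\Xi\Psi\le-\sigma/4+e$ on $Y$. At each break point of $\Psi$, both adjacent pieces are smooth and satisfy this bound.*

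*Proof.* By (13) and (S), each bounded nondecreasing $\psi$ has a positive $e\in\mathcal N$ such that, where $\psi$ is smooth,

$$\Xi\psi\le-\psi'\sigma^2+(e+\sigma/8)(1+\psi'\sigma).\tag{14}$$

Take $\psi$ from Lemma 7.1 and put $s=8Ke$. Where $\operatorname{dist}(g,Z)\ge s$, we have $\sigma\ge8e$, so $\Xi\psi\le-\sigma/2$.

On a component $J$ of $\{\operatorname{dist}(\cdot,Z)\le s\}$, the function $\chi=(g-\min J)/s$ is bounded. Apply (14) to these functions with a common constant $d\in\mathcal N$, $d\ge s$. This gives

$$\frac sd\,\Xi\chi\le\frac{-\sigma^2+(d+\sigma/8)(d+\sigma)}d\le-\sigma+3d.$$

Let $\Psi$ have derivative $1/d$ on these components and $\psi'$ elsewhere. Each piece is $\psi$ or $(s/d)\chi$, plus a bounded element of $R$. Differentiating that element and $s/d$ contributes only $\mathcal N+o(\sigma)$. Now apply (S). □

**Corollary 7.3.** *A bounded solution has finite length. Moreover, in the ball setting, if $g_0\in H$ and $\operatorname{dist}(g_0,Z)\notin\mathcal I$, then $g-g_0$ has negative flow derivative at its zeros.*

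*Proof.* For the first claim, scale into the unit ball and integrate the bound of Lemma 7.2, with $\mathcal N=\mathcal I$. For the second, $\sigma\notin\mathcal I$ at the zeros, so (13) equals $-(1+o(1))\sigma^2$. □

### 7.2 The Leading Term

**Lemma 7.4.** *Either $z=0$ eventually, or $z/h$ has a finite nonzero limit for some positive $h\in H$.*

*Proof.* Suppose that neither holds. Let $H_+=\{h>0:z=O(h)\}$. By Corollary 7.3, $z=o(h)$ for all $h\in H_+$. We use the corresponding sphere setting, and write $\rho=|z|$ along the solution.

*Step 1: dividing the range into bands.* Let $Z=\{g_1<\dots<g_k\}$ be given by Lemma 7.1 for the whole sphere. Put

$$w_j=g_{j+1}-g_j,\qquad r_j=-E(\rho^2g_j)/\rho^2.$$

By (T), $-E(f(y))/\rho^2=r+\langle\hat\xi,E\hat y\rangle$. Hence, with uniform constants by (S),

$$r-r_j=O(\sigma+|g-g_j|),\qquad r_{j+1}-r_j=O(w_j).\tag{15}$$

Let $\mathcal N_j$ consist of those $v$ with $|v|\le D_{r_j}u$ for some bounded $u$. It is a convex subgroup containing $\mathcal I$. For bounded $u$ and $h\in H$ in a small enough range,

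$$(D_{r_j}u)(h)=\tfrac d{dt}u(h)+(r_j(h)-h^\dagger)(Eu)(h),\qquad\tfrac d{dt}u(h)\in\mathcal I,\quad|Eu|\le\tfrac12.\tag{16}$$

Since $|h^\dagger|\le h+1/h$, the group $\mathcal N_j$ is bounded by $1+|r_j|+\rho+1/\rho$. So it is proper.

Call gap $j$ **wide** if $w_j\notin\mathcal N_j$, and **narrow** otherwise. Put $\chi_j=(g-g_j)/w_j$. On the middle third of a wide gap, $w_j=O(\sigma)$. So (15) gives $D_yu=o(\sigma)$ for bounded $u$, and (13) gives $\Xi\chi_j<0$.

In each wide gap choose a level $\chi_j=\theta_j$ with real $\theta_j\in[1/3,2/3]$. These levels divide the range into **bands**, and they can be crossed only downward.

Let $g_j$ be the lowest point of $Z$ in a band. A narrow gap $i$ has $\mathcal N_{i+1}\subseteq\mathcal N_i$, by (15). So all narrow gaps of the band have widths in $\mathcal N_j$. On the band and the adjacent middle thirds, we therefore have $|r-r_j|\le O(\sigma)+e_1$ for some positive $e_1\in\mathcal N_j$.

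Thus Lemma 7.2 applies there with $\mathcal N_j$. Choose a bounded $u$ with $D_{r_j}u\ge e+e_1$. Then, for some real $c>0$,

$$\Xi(\Psi-u)\le-\sigma/4-e_1+|r-r_j|\,|Eu|\le-c|r-r_j|.$$

Consequently, on every late time interval spent in the range and in this band,

$$\int|\dot\rho/\rho-r_j(t,\rho)|\,dt\le K_1.\tag{17}$$

The range and the real constant $K_1$ do not depend on the $\theta_j$.

*Step 2: the solution eventually stays in any small range.* First let $H_-=\emptyset$. We must show that eventually $z\ne0$. Otherwise $0\in\mathcal M$ over $H$. If $\xi(0)=0$, uniqueness of solutions gives $z=0$ eventually. If $\xi(0)\neq0$, then $\langle z,\xi(0)\rangle$ is eventually strictly increasing, because $|z|$ is below every positive element of $H$. Both cases are contradictory.

Now let $h\in H_-$ lie in a range on which the statements of Step 1 hold and all $r_j$ are monotone in $\rho$. Call $j$ **outward** if $r_j(\lambda h)-h^\dagger>\mathcal I$ for all real $\lambda\ge1$. After replacing $h$ by a large real multiple, each other index satisfies this inequality for no real $\lambda\ge1$.

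Suppose that exactly one of $j,j+1$ is outward. Then $w_j(h)\notin\mathcal I$ by (15). The gap is also wide. Indeed, for a narrow gap, (16) gives

$$|r_{j+1}(h)-r_j(h)|\le\tfrac12|r_j(h)-h^\dagger|+\epsilon,\qquad\epsilon\in\mathcal I,$$

so both indices would have the same type.

We extend the level $\chi_j=\theta_j$ into the ball $|y|\le h$ by the equation

$$(f+q_{0,h})/h^2=g_j(h)+\theta_jw_j(h)+h^\dagger/2.$$

Since $w_j(h)\notin\mathcal I$, all but finitely many $\theta_j$ satisfy the condition of Corollary 7.3 in this frame. Choose such a $\theta_j$. The extended level can be crossed only downward, so the solution eventually stays on one side of it.

It follows that eventually, whenever $\rho\ge h$, the solution visits only bands whose indices have one fixed type. Choose a real $\Lambda$ with $\ln\Lambda>kK_1+1$. A passage through $h\le\rho\le\Lambda h$ visits at most $k$ bands, each once. By (17), there are no late inward passages if the type is outward, and no late outward passages otherwise. Since $\rho/h$ is unbounded, eventually $\rho>h$.

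*Step 3: integration.* The solution now stays in one band, so (17) holds up to $t=\infty$. By (B), write $r_j=h^\dagger+\tilde r$ for a new positive $h\in H$, where $\tilde r=0$ or $\tilde r\sim a_1\rho^\beta$ with $\beta\ne0$. Put

$$\tilde\rho=\frac\rho h\exp\Big(-\int(\dot\rho/\rho-r_j)\Big).$$

Then $\tilde\rho\asymp\rho/h$ and $\tilde\rho^\dagger=\tilde r$. If $\tilde r=0$, then $\rho\asymp h$. Otherwise the derivative of $\tilde\rho^{-\beta}$ lies between two positive multiples of $-\beta a_1h^\beta\in H$. So $\tilde\rho^{-\beta}$ is monotone, and is $\asymp$ to $1$ or to an antiderivative of that germ.

In every case $\rho$ is $\asymp$ to an element of $H$. This contradicts $z=o(h)$ for all $h\in H_+$. □

### 7.3 Proof of Theorem 3.1

Suppose $z\notin H^N$. For each $c\in H^N$, Lemma 7.4 gives $h_c>0$ such that $(z-c)/h_c$ tends to some $e_c\ne0$. This curve has finite length by Corollary 7.3. Put $q_c=q_{c,h_c}$ and

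$$B_c=\{y:y-c=O(h_c)\}.$$

These balls are nested. The ball belonging to $c+h_ce_c$ is strictly smaller than $B_c$ and omits $c$. So no point of $H^N$ lies in all of them.

*Step 1: a point in an extension.* Consider the sets of times

$$\{t:|\xi(z)-\nabla q_c(z)|\le a\,h_c\},\qquad c\in H^N,\quad 0<a\in H\setminus\mathcal I.$$

By finite length, any finitely many of them have an unbounded intersection. Take an ultrafilter containing them and all half-lines $[t,\infty)$. Let $R^*\supseteq H$ be the resulting ultrapower of $\mathbb R$, and let $z^*$ be the class of $z$.

Let $\mathcal J\supseteq\mathcal I$ be the convex subgroup of all $u\in R^*$ with $|u|\le a$ for every such $a$. For all $c$,

$$z^*\in\mathcal M\cap B_c,\qquad\xi(z^*)-\nabla q_c(z^*)\in h_c\mathcal J.\tag{18}$$

*Step 2: the field $R$.* Choose an $H$-semialgebraic set $\Gamma$ of least dimension $k$ that meets every ball. Then $k\ge1$. After a finite partition, we may assume that $\Gamma$ is a smooth graph with bounded derivative over an open subset of a coordinate $k$-plane. Every $H$-semialgebraic set of lower dimension misses all small balls, also over $R^*$. This includes the frontier of $\Gamma$.

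Let $\bar z$ be a point of $\overline\Gamma$ over $R^*$ nearest to $z^*$. It lies in every ball, and hence in $\Gamma$. So $w=z^*-\bar z$ is normal to $\Gamma$, and $w=o(h_c)$ for all $c$. Let $x$ be the projection of $\bar z$ to the $k$-plane.

The graph extends over the whole projection of any small ball. Indeed, over a segment starting at $x$ it stays in the ball and meets no frontier. By minimality of $k$, each nonzero polynomial $P$ over $H$ in $k$ variables has no zero on the projection of a small enough ball.

In fact $P\sim P(x)$ on such a projection. By induction on the degree, this holds for the nonzero partial derivatives of $P$. If $P(x)=O(h_c|\nabla P(x)|)$, then $P$ would change sign in the direction $\nabla P(x)$. So $h_c|\nabla P(x)|=o(P(x))$, and the claim follows.

Thus $x$ is algebraically independent over $H$. Every element of the real closure $R\subseteq R^*$ of $H(x)$ is $\asymp$ to an element of $H$.

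Let $\partial_i=\partial/\partial x_i$. Let $D_c$ be the derivation of $R$ that extends $d/dt$ and kills the projection $\hat x$ of $(\bar z-c)/h_c$. For each bounded $u\in R$ and all small enough $B_c$,

$$D_cu\in\mathcal J,\qquad\partial_iu=O(1/h_c).\tag{19}$$

For a polynomial $u$, this holds because $u$ is bounded on a small ball, so its coefficients in $\hat x$ are bounded by interpolation. It passes to quotients with denominator $\asymp1$, and then to $R$ by (E).

*Step 3: a velocity over $R$.* We claim that some $v\in R^N$ satisfies

$$v-\nabla q_c(\bar z)\in h_c\mathcal J\qquad\text{for all }c.\tag{20}$$

If $w=0$, take $v=\xi(\bar z)$. Assume $w\neq0$. The component $\nu$ of $D_{c'}\bar z$ normal to $\Gamma$ is independent of $c'$. Applying (19) to $(\bar z-c)/h_c$, with $B_{c'}$ small, shows that $\nu$ satisfies the normal part of (20). For the tangential part we distinguish two cases.

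- **(a)** If $|w|$ is $\asymp$ to an element of $H$, choose $\rho\in H$ with $|w|\le\rho=O(|w|)$. Put $\mu=\rho^\dagger$ and $R'=R$.
- **(b)** Otherwise put $\rho=|w|$, $\mu=0$ and $R'=R\langle\rho\rangle$.

Extend $\partial_i$ to $R'$ by $\partial_i\rho=0$. Then

$$\rho\,\partial_iu=O(u)\qquad(u\in R').\tag{21}$$

On $R$ this follows from (19). In case (b) it extends termwise to $R(\rho^{\mathbb Q})$, and then to $R'$ by (E).

Let $Y$ consist of the $y\in\mathcal M$ for which $y-\bar z$ is normal to $\Gamma$ at $\bar z$ and has length at most $\rho$ in case (a), or exactly $\rho$ in case (b). Put

$$g(y)=f(y)+\langle\nu,y-\bar z\rangle+\tfrac\mu2|y-\bar z|^2.$$

Let $\sigma(y)$ be the length of the component of $\xi(y)-\nu-\mu(y-\bar z)$ that is normal to $\Gamma$ and, in case (b), also orthogonal to $y-\bar z$. By (T), it bounds the slope of $g$ on $Y$.

In case (a), $(h_c^\dagger-\mu)\rho=-h_c\frac d{dt}(\rho/h_c)\in h_c\mathcal I$. So in both cases (18) gives $\sigma(z^*)\in h_c\mathcal J$. Apply Lemma 7.1 over $R'$ after scaling by $\rho$, and transfer its conclusion to $R^*$. We obtain $g_0\in R'$ with $g(z^*)-g_0\in\rho h_c\mathcal J$ for all $c$.

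Put $\kappa_c=0$ in case (a) and $\kappa_c=h_c^\dagger\rho^2/2$ in case (b). Define

$$\Phi_c(y)=f(y)+q_c(y)-g_0-q_c(\bar z)-\kappa_c.$$

Expanding $q_c$ at $\bar z$ shows that $\Phi_c(z^*)\in\rho h_c\mathcal J$. Fix $0<a\in H\setminus\mathcal I$. By Tarski's theorem, some $y\in Y$ with coordinates in $R'$ satisfies

$$|\Phi_c(y)|\le\rho h_ca,\qquad|\xi(y)-\nabla q_c(y)|\le h_ca.$$

By (21), $\partial_i[\Phi_c(y)]=O(h_ca)$ and $\partial_iy=O(1)$. By (T), also $\partial_i[(f+q_c)(y)]=O(h_ca)$. Subtracting gives

$$\partial_ig_0+\langle\nabla q_c(\bar z),\partial_i\bar z\rangle=O(h_ca).$$

We may replace $a$ by the non-integrable germ $a/\!\int a=o(a)$. So the left side lies in $h_c\mathcal J$ for all $c$.

By (B), this stays true when $\partial_ig_0$ is replaced by a best approximation $a_i\in R$. Let $v\in R^N$ have normal part $\nu$ and satisfy $\langle v,\partial_i\bar z\rangle=-a_i$. The Gram matrix of the $\partial_i\bar z$ is at least $I$, so (20) holds.

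*Step 4: the contradiction.* Extend $d/dt$ to a derivation $D$ of $R$ by letting $Dx$ be the projection of $v$. By (20), $D-D_c$ is a combination of the $\partial_i$ with coefficients in $h_c\mathcal J$. By (19), $Du\in\mathcal J$ for every bounded $u\in R$.

Now let $u\ne0$ with $u\not\asymp1$, and choose $a\in H$ with $u\asymp a$. Then $Du/u-a^\dagger\in\mathcal J$ and $a^\dagger\notin\mathcal I$, so $Du/u\sim a^\dagger\neq0$. In particular $Du>0$ whenever $u>\mathbb R$. Every bounded element is a real number plus an infinitesimal, so the constants of $D$ are exactly $\mathbb R$.

Hence $R$ is a proper H-field extension of $H$ with constant field $\mathbb R$. It has finite transcendence degree over $H$, so it is differentially algebraic. This contradicts the theorem quoted at the start of the section. □

## References

[1] A. Karrenbauer, H. Kamkari, and M. Sharifi, "A Physarum inspired dynamic to solve semi-definite programming," preprint.

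[2] Y. Gao, H. Kamkari, A. Karrenbauer, K. Mehlhorn, and M. Sharifi, "Physarum inspired dynamics to solve semi-definite programs," arXiv:2111.02291.

[3] A. Johannson and J. Zou, "A slime mold solver for linear programming problems," in *Conference on Computability in Europe*, pp. 344–354, 2012.

[4] D. Straszak and N. K. Vishnoi, "On a natural dynamics for linear programming," arXiv:1511.07020, 2015.

[5] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization*, vol. 10, pp. 1228–1248, 2000.

[6] L. Ding, "Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs," arXiv:2612.00572, 2026.

[7] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Mathematical Programming*, vol. 95, pp. 329–357, 2003.

[8] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Annals of Mathematics*, vol. 152, pp. 763–792, 2000.

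[9] "Non-oscillation of real analytic gradient trajectories," arXiv:2612.21513, 2026.

[10] "Non-oscillation of gradient trajectories for definable potentials," arXiv:2612.33902, 2026.

[11] M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, *Asymptotic Differential Algebra and Model Theory of Transseries*. Princeton University Press, 2017.

[12] M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, "The theory of maximal Hardy fields," arXiv:2408.05232.

[13] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Annales de l'Institut Fourier*, vol. 48, pp. 769–783, 1998.
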